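# Exact Solution of the Cinderella-Stepmother Game on Every Ring

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Cinderella-Stepmother game, $n$ buckets stand in a ring. In each round the Stepmother distributes one liter of water among them, and Cinderella then empties $c$ consecutive buckets. The Stepmother wins if a bucket overflows. The instance $(n,c)=(5,2)$ is a standard benchmark for infinite-state reachability games. Finding the critical bucket capacity for general $(n,c)$ was studied by Bodlaender et al. in 2012, who settled many special cases.

We solve the game for all $n>c\ge 1$. The critical capacity is an explicit rational number determined by two integer divisions. Below it, we give a ranking certificate for the Stepmother in which the precision $\epsilon$ is a symbolic variable. At and above it, we give a memoryless winning strategy for Cinderella.

We also study the game on graphs, where Cinderella empties an independent set. The harmonic formula known for perfect graphs extends to every graph whose circular chromatic number is less than its clique number plus one. It fails in general: the worst-case critical capacity of graphs with clique number at most $k$ is $\Theta(\log^2 k)$.

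## 1 Introduction

Reachability games over real variables model a controller that must keep a system out of a bad region against an adversarial environment. Such games are undecidable in general, so progress is measured on a few hard examples. One of the best known is the Cinderella-Stepmother game with five buckets, of which Cinderella empties two adjacent ones per round. The Stepmother wins exactly when the capacity is below $2$, and a sequence of solvers has come ever closer to this threshold [3, 9, 12]. Most recently, Chatterjee et al. [6] introduced ranking certificates and used them to synthesize a winning strategy for capacity $2-\epsilon$ with $\epsilon$ symbolic.

This benchmark is one member of a family with two parameters, the number $n$ of buckets and the number $c$ that Cinderella empties. Bodlaender et al. [5] studied the family as a model of buffer management in sensor networks and found the optimal capacity for many instances. A solver treats one pair $(n,c)$ at a time, and a certificate for capacity $U-\epsilon$ does not show that $U$ is the threshold. We determine the threshold for the whole family.

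**Theorem 1 (Exact solution).** *Let $n>c\ge1$, and put*
$$d=n-c,\qquad a=\Big\lfloor \frac{n-1}{d}\Big\rfloor,\qquad J=\Big\lfloor \frac{d}{n-ad}\Big\rfloor .$$
*Cinderella wins the game with capacity $U$ if $U\ge U^*(n,c)$, and the Stepmother wins otherwise, where*
$$U^*(n,c)=\sum_{i=0}^{\infty}\ \prod_{j=1}^{i}\frac{\min(j,J)}{a\min(j,J)+1}.$$

The series has a geometric tail, so its value is rational. For $n\ge 2c$ it equals $1+H_{\lfloor n/c\rfloor-1}$, where $H_k=1+\frac12+\dots+\frac1k$.

***Contributions.***

- *Stepmother.* For every ring we give a closed-form ranking certificate for capacity $U^*(n,c)-\epsilon$, with $\epsilon>0$ symbolic (Section 3).
- *Cinderella.* For every ring we give an invariant that she can maintain at capacity exactly $U^*(n,c)$. This is the main part of the work (Section 4).
- *Graphs.* We deduce a bound in terms of the circular chromatic number, which solves the game on all odd anti-holes, among other graphs. We also show that the worst-case capacity for clique number at most $k$ is $\Theta(\log^2k)$ (Section 5).

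***Novelty and limitations.*** The Stepmother's strategy is an explicit instance of the balancing method of [5]. What is new is the proof that it is optimal on every ring. The usual invariants bound the total content of the $j$ fullest buckets, and the bounds needed here are false for those totals. Our invariant selects one short arc and counts at most one bucket from it. Cinderella moves this arc as the game proceeds.

The results concern the classical rule that one liter is poured per round. They do not cover the Euclidean-norm variant in [6], and they do not give a general-purpose solver. The $\Theta(\log^2 k)$ bound is tight only up to a constant factor.

***Related work.*** The case $c=1$ is the classical cup game. The balancing strategy and the invariants on the fullest buckets both come from its analysis [7, 1]. Other cup games are studied in [2, 11]. The closest work is [5], which solves small rings and several infinite families using invariants tailored to each case. Automated methods evaluated on the five-bucket game include [3, 9, 12, 10, 6].

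Bodlaender, Hurkens and Woeginger [4] studied the game on graphs. They solved it for perfect graphs, where the critical capacity is $1+H_{\omega-1}$ for clique number $\omega$, and obtained further results on holes and anti-holes. The conjecture that this formula holds for every graph goes back, as far as we know, to that paper. Theorem 8 refutes it.

## 2 Preliminaries

For a vector $x$ and a set $S$ of buckets, $x(S)$ is the sum of the entries of $x$ in $S$. We write $t^+=\max(t,0)$. A maximum over no buckets is $0$.

**Definition 2 (Ring game).** The game with parameters $n>c\ge1$ and capacity $U$ has buckets indexed by $\mathbb Z_n$. Its states are $(\mathtt{SM},x)$ and $(\mathtt C,y)$ with $x,y\in\mathbb R_{\ge0}^n$.

- The initial state is $(\mathtt{SM},0)$.
- From $(\mathtt{SM},x)$, the Stepmother moves to $(\mathtt C,x+z)$ for any $z\ge0$ whose entries sum to $1$.
- From $(\mathtt C,y)$, Cinderella sets $c$ cyclically consecutive entries of $y$ to zero, and the label returns to $\mathtt{SM}$.

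***Winning condition.*** The target states are the states $(\mathtt C,y)$ in which some entry exceeds $U$. The Stepmother wins a play that visits a target, and Cinderella wins every other play. The *critical capacity* is the infimum of the capacities at which Cinderella has a winning strategy. A strategy is *memoryless* if it depends only on the current state.

***Ranking certificates.*** Following [6], a ranking certificate is a real function $f$ on states with three properties.

- (C1) It is non-negative at the initial state.
- (C2) At a non-target state $s$ of Cinderella with $f(s)\ge0$, every successor $s'$ satisfies $0\le f(s')\le f(s)-1$.
- (C3) At a non-target state $s$ of the Stepmother with $f(s)\ge0$, some successor satisfies these inequalities.

Choosing the successors in (C3) is a winning strategy for the Stepmother, because $f$ cannot decrease by $1$ forever and stay non-negative.

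***Budgets.*** Fix $n$ and $c$, and let $d,a,J$ be as in Theorem 1. The remainder $\sigma=n-ad$ satisfies $1\le\sigma\le d$ and $J\sigma\le d<(J+1)\sigma$. Hence $a,J\ge1$, $n\ge aJ+1$, and
$$\frac{J}{aJ+1}\ \le\ \frac dn\ <\ \frac{J+1}{a(J+1)+1}. \tag{1}$$
The Stepmother will use the left inequality and Cinderella the right one. Define *budgets* by $M_0=0$ and
$$M_j=\frac{J}{(a-1)J+1}\quad(j\ge J),\qquad M_j=\frac{j}{aj+1}\,(1+M_{j+1})\quad(1\le j<J).$$
For $j\ge1$ put $h_j=M_j/j$ and $\delta_j=M_{j+1}-M_j$. Let $\rho=J/(aJ+1)$. Since $M_J=\rho+\rho^2+\cdots$, unfolding the recurrence gives
$$U^*(n,c)=1+M_1 .$$
The following facts are proved in Appendix A.

**Lemma 3.**

1. *$aM_j+h_j=(aj+1)h_j=1+M_{j+1}$ for $1\le j\le J$.*
2. *$\delta_1\ge\delta_2\ge\dots\ge0$ and $h_1\ge\dots\ge h_J>0$.*
3. *$((a-1)j+1)\,\delta_j\le h_j$ for $1\le j\le J$.*

## 3 Ranking Certificate for the Stepmother

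***Motivation: Balancing.*** The Stepmother needs only the $aJ+1$ distinct buckets
$$\Big\lfloor \frac{in}{aJ+1}\Big\rfloor,\qquad i=0,\dots,aJ,$$
which we call *marked*. A *run* is a set of $J$ cyclically consecutive marked buckets. By (1), every move of Cinderella leaves some run untouched.

The Stepmother first levels all marked buckets repeatedly, which drives their content towards $h_J$. She then gives up one surviving bucket per round, turning $j$ buckets at level almost $h_j$ into $j-1$ buckets at level almost $h_{j-1}$. Finally she pours a full liter into the last one.

***The certificate.*** For $1\le j\le J$, let $\ell_j(x)$ be the maximum, over all runs, of the $j$-th largest content in the run. For $\epsilon>0$ define
$$f(\mathtt{SM},x)=\begin{cases}2j & \text{if $j\le J$ is the least index with } \ell_j(x)>h_j-\epsilon,\\[4pt] 2J+\dfrac{2\,(h_J-\ell_J(x))}{(1-\rho)\,\epsilon} & \text{if there is no such index.}\end{cases}$$
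Set $f(\mathtt C,y)=0$ at target states. At Cinderella's other states, let $f$ be one plus the maximum of $f$ over her $n$ moves. The function $\epsilon f$ is piecewise linear in the bucket contents and $\epsilon$.

**Theorem 4 (Certificate).** *For all $n>c\ge1$ and $\epsilon>0$, the function $f$ is a ranking certificate for the ring game with capacity $U^*(n,c)-\epsilon$.*

The proof is in Appendix B.

## 4 Safety Invariant for Cinderella

***Motivation: Plain budgets fail.*** Section 3 suggests that Cinderella should keep $x(S)\le M_{|S|}$ for all sets $S$ after each of her moves. In general she cannot.

**Example 1.** For $(n,c)=(5,2)$ we have $a=J=1$ and $M_j=1$ for all $j\ge1$. By leveling all five buckets in every round, the Stepmother drives the three surviving buckets towards level $1/2$. Their total approaches $3/2$.

The surplus in this example is harmless because it lies in neighboring buckets, which Cinderella can empty together. If only one of two chosen neighbors is counted, the total is at most $1$ again. One such exemption turns out to suffice on every ring.

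***The invariant.*** Put $K=J+1$, and place the $n$ buckets at equal distances on a circle of length $aK+1$. A *window* is an open arc of length $K$. A *cell* is a closed arc of length $1$.

By (1), the complement of a window has length $n-nK/(aK+1)<c$ when measured in bucket spacings. It therefore contains at most $c$ buckets, and they are consecutive. So Cinderella can always empty everything outside a window of her choice.

**Definition 5 (Safe vectors).** Let $A$ be a cell and $W$ a window.

- A set of buckets is *$A$-thin* if it has at most one bucket in $A$.
- The pair $(W,A)$ is *good* for a vector $y$ if $y(S)\le M_{|S|}$ for every $A$-thin set $S\subseteq W$.
- A vector $x\ge0$ is *safe* if some pair $(W,A)$ is good for $x$ and $x$ vanishes outside $W$.

***Strategy overview.*** Given $y$, Cinderella finds a good pair $(W,A)$ and empties $c$ consecutive buckets that include all those outside $W$. Windows and cells cut out only $O(n)$ different sets of buckets, and a pair can be tested by sorting. So a move takes polynomially many arithmetic operations in $n$.

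The difficulty is to show that a good pair exists. If some bucket holds more than $h_J$, Cinderella can keep the old cell, because spoiling every window would cost the Stepmother more than a liter. Otherwise the budgets for sets of size at most $J$ hold automatically. Only one constraint then remains, and Cinderella is free to move the cell in order to meet it.

**Theorem 6 (Invariance).** *Let $n>c\ge1$. If $x$ is safe and $z\ge0$ has entries summing to $1$, then some pair is good for $x+z$.*

The proof is in Appendix C.

*Proof of Theorem 1.* The zero vector is safe, and a good pair stays good when buckets are emptied. By Theorem 6, the memoryless strategy above produces a safe vector in every round. Singletons are thin, so every entry of a safe vector is at most $M_1$. Hence no bucket ever holds more than $1+M_1=U^*(n,c)$. For every smaller capacity the Stepmother wins by Theorem 4. ∎

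## 5 Games on Graphs

In the game of [4], the buckets are the vertices of a finite graph $G$, and Cinderella empties an independent set in each round. Write $U^*(G)$ for the critical capacity and $\omega(G)$ for the clique number.

An *$(n,c)$-coloring* of $G$ maps its vertices to $\mathbb Z_n$ so that adjacent vertices receive colors at cyclic distance at least $c$. The *circular chromatic number* $\chi_c(G)$ is the least ratio $n/c$ for which such a coloring exists. The minimum is attained, and $\lceil\chi_c(G)\rceil$ is the chromatic number $\chi(G)$ [13].

**Theorem 7 (Circular colorings).** *Every graph $G$ with at least one edge satisfies*
$$1+H_{\omega(G)-1}\ \le\ U^*(G)\ \le\ 1+H_{\lfloor\chi_c(G)\rfloor-1}.$$
*In particular, $U^*(G)=1+H_{\omega(G)-1}$ whenever $\chi_c(G)<\omega(G)+1$.*

The lower bound, and the upper bound with $\chi$ in place of $\lfloor\chi_c\rfloor$, are from [4]. Rounding down covers, for example, every odd anti-hole. Indeed, for $k\ge 2$ the complement of the cycle on $2k+1$ vertices has clique number $k$ and a $(2k+1,2)$-coloring.

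For arbitrary graphs, the harmonic formula does not even have the right order of growth.

**Theorem 8 (Worst case for a given clique number).**

1. *Every graph $G$ with $\omega(G)\le k$, where $k\ge2$, satisfies $U^*(G)\le\frac12\ln^2k+O(\ln k)$.*
2. *There is a constant $\gamma>0$ such that, for every sufficiently large $k$, some graph $G$ with $\omega(G)\le k$ has $U^*(G)\ge\gamma\ln^2k$.*

The first bound depends neither on the number of vertices nor on the chromatic number. The proofs are in Appendices D and E.

## 6 Case Studies

***Rings with $n\ge2c$.*** Here $a=1$ and $J=\lfloor n/c\rfloor-1$. We have $h_J=1$, and Lemma 3(1) gives $h_j=h_{j+1}+\frac1{j+1}$ for $j<J$. Therefore
$$U^*(n,c)=1+H_{\lfloor n/c\rfloor-1}. \tag{2}$$
The threshold $2$ of the five-bucket benchmark is thus shared by all rings with $2\le n/c<3$.

***Rings with $n<2c$.*** Here $a\ge2$. The series in Theorem 1 increases strictly with $J$ and decreases with $a$. For $n=2c-1$ we have $a=2$ and $J=c-1$, so Euler's series for $\pi/2$ gives
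$$\lim_{c\to\infty}U^*(2c-1,c)=1+\frac13+\frac{1\cdot2}{3\cdot5}+\frac{1\cdot2\cdot3}{3\cdot5\cdot7}+\dots=\frac\pi2 .$$
One more bucket raises the capacity to $U^*(2c,c)=2$. No ring has its critical capacity in $[\pi/2,2)$.

| $(n,c)$ | $a$ | $J$ | $U^*(n,c)$ |
|---|---|---|---|
| $(5,2)$ | 1 | 1 | $2$ |
| $(11,3)$ | 1 | 2 | $5/2$ |
| $(8,5)$ | 2 | 1 | $3/2$ |
| $(5,3)$ | 2 | 2 | $14/9$ |
| $(100,57)$ | 2 | 3 | $47/30$ |
| $(9,5)$ | 2 | 4 | $824/525$ |
| $(13,10)$ | 4 | 3 | $283/225$ |

*Table 1: Some critical capacities given by Theorem 1.*

## 7 Conclusion

We determined the critical capacity of the Cinderella-Stepmother game on every ring, with a certificate for the winner on each side of the threshold. This gives game solvers an infinite family of benchmarks whose exact answers are known. On graphs, the harmonic formula holds when $\chi_c<\omega+1$, while the worst case has order $\log^2\omega$. We leave open the leading constant in that bound and the exact threshold under Euclidean-norm pouring.

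## A Proof of Lemma 3

Write $b=a-1$. For $j<J$, part 1 is the defining recurrence. For $j=J$ it follows from $h_J=1/(bJ+1)$ and $M_{J+1}=Jh_J$.

Let $1\le j<J$. Subtracting part 1 at $j$ from part 1 at $j+1$ gives $a\delta_j-(h_j-h_{j+1})=\delta_{j+1}$. The definition of $\delta_j$ gives
$$j(h_j-h_{j+1})=h_{j+1}-\delta_j. \tag{3}$$
Together these yield $(aj+1)\delta_j=h_{j+1}+j\delta_{j+1}$. So $\delta_j$ is a weighted average of $h_{j+1}/(bj+1)$ and $\delta_{j+1}$, with weights $bj+1$ and $j$.

We now use downward induction. We have $\delta_j=0$ for $j\ge J$, so part 3 holds at $J$. If part 3 holds at $j+1$, then $\delta_{j+1}\le h_{j+1}/(bj+1)$, and the weighted average satisfies
$$\delta_{j+1}\le\delta_j\le\frac{h_{j+1}}{bj+1}.$$
By (3), $h_j\ge h_{j+1}$, and so part 3 holds at $j$. The inequalities obtained along the way prove part 2. ∎

## B Proof of Theorem 4

**Claim 1.** *Every move of Cinderella leaves a run untouched.*

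She leaves the buckets $t,\dots,t+d-1$ modulo $n$ untouched, for some integer $t$. These include the marked bucket with index $i$ modulo $aJ+1$ whenever $t\le in/(aJ+1)<t+d$. This condition describes a half-open interval of length $d(aJ+1)/n\ge J$, which contains $J$ consecutive integers.

**Claim 2.** *Let $1\le j<J$. Any $j+1$ buckets of a run lie in a set $T$ of $aj+1$ marked buckets that has at least $j$ buckets in every run.*

Number the marked buckets cyclically so that the given ones are $1\le t_0<\dots<t_j\le J$. Let
$$T=\{t_0\}\cup\{t_i+lJ:\ 1\le i\le j,\ 0\le l<a\}.$$
These are $aj+1$ distinct elements of $\{1,\dots,aJ\}$. Extend $T$ with period $aJ+1$ to an increasing sequence $(q_r)_{r\in\mathbb Z}$. Advancing by $j$ places in this sequence sends

- $t_0$ to $t_j$;
- $t_i+lJ$ to $t_i+(l+1)J$, for $i\ge1$ and $l<a-1$;
- $t_i+(a-1)J$ to $t_{i-1}+aJ+1$, for $i\ge1$.

In each case $q_{r+j}-q_r\le J$. Given a run $\{s+1,\dots,s+J\}$, take the last $q_r\le s$. Then $q_{r+1},\dots,q_{r+j}$ lie in the run, which proves the claim.

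The function $f$ is non-negative, so (C1) holds, and (C2) holds by the definition of $f(\mathtt C,\cdot)$. Also $f(\mathtt{SM},x)\ge2$ for all $x$. For (C3) it therefore suffices to find a move that either causes an overflow or lowers $f(\mathtt{SM},\cdot)$ by at least $2$ after every reply. Water not needed for the moves below is poured arbitrarily.

*Case 1: the least index is $j=1$.* Some bucket holds more than $M_1-\epsilon$. Pouring a liter into it causes an overflow.

*Case 2: the least index is $j\ge2$.* Let $\eta=(h_j-\ell_j(x))^+$, so that $\eta<\epsilon$ and $\eta\le h_j$. Some $j$ buckets of a run each hold at least $h_j-\eta$. Claim 2, applied with $j-1$, extends them to a set $T$ of size $a(j-1)+1$.

Raise every bucket of $T$ to at least $h_{j-1}-\eta$. Since $h_{j-1}\ge h_j$, this takes at most
$$(a(j-1)+1)(h_{j-1}-\eta)-j(h_j-\eta)=1-(a-1)(j-1)\eta\le1$$
liters, by Lemma 3(1). By Claim 1, every reply $x'$ has $\ell_{j-1}(x')>h_{j-1}-\epsilon$. Hence $f(\mathtt{SM},x')\le2j-2$.

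*Case 3: there is no such index.* Let $\eta=h_J-\ell_J(x)\ge\epsilon$. Raise every marked bucket to at least $h_J-\rho\eta$. This takes at most
$$(aJ+1)(h_J-\rho\eta)-J(h_J-\eta)=1$$
liter. By Claim 1, every reply $x'$ has $\ell_J(x')\ge h_J-\rho\eta$. Whichever line of the definition of $f$ applies to $x'$,
$$f(\mathtt{SM},x')\le2J+\frac{2\rho\eta}{(1-\rho)\epsilon}=f(\mathtt{SM},x)-\frac{2\eta}{\epsilon}\le f(\mathtt{SM},x)-2 .$$
This proves (C3). ∎

## C Proof of Theorem 6

Let $(W_0,A)$ witness that $x$ is safe, and put $y=x+z$. In this proof, *thin* means $A$-thin. Since $x$ vanishes outside $W_0$, every thin set $S$ satisfies
$$x(S)\le M_{|S\cap W_0|}\le M_J. \tag{4}$$

### Step 1: Splitting the circle

Choose coordinates modulo $aK+1$ so that $A=[aK,aK+1]$. The complement of $A$ is then $(0,aK)$. Call the arcs $[(i-1)K,iK]$, for $1\le i\le a$, *blocks*.

For any cell $R=[t,t+1]$, the $a$ windows
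$$(t+1+lK,\ t+1+(l+1)K),\qquad 0\le l<a,$$
are pairwise disjoint and avoid $R$. Call them the windows *opposite* $R$. We use two facts.

- The windows opposite $A$ are the interiors of the blocks, and none of them meets $A$.
- If $R$ lies in a block, then at most one window opposite $R$ meets $A$.

For the second fact, suppose $(i-1)K\le t\le iK-1$. The closure of the window with $l=a-i$ then contains $A$, and this closure is disjoint from the other windows.

Let $w$ be the largest entry of $y$. Step 2 treats the case $w>h_J$, and Steps 3 and 4 treat the case $w\le h_J$.

### Step 2: A bucket above $h_J$

Assume $w>h_J$. Let $j\in\{1,\dots,J\}$ be the least index with $w>h_j$, and write $b=a-1$.

Call a thin set $S$ *bad* if $y(S)>M_{|S|}$. The empty set is not bad, and a set of size $i$ with $1\le i<j$ has weight at most $iw\le ih_i=M_i$. So every bad set has size at least $j$ and weight greater than $M_j$.

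We show that some window $W$ contains no bad set, which means that $(W,A)$ is good. Suppose instead that every window contains one.

Let $p$ be a bucket with $y_p=w$. If $p\in A$, take $R=A$. Otherwise take a cell $R$ that contains $p$ and lies in a block. Choose bad sets $S_1,\dots,S_a$ in the windows opposite $R$, with sizes $k_1,\dots,k_a\ge j$. By Step 1, the disjoint union $T=\{p\}\cup S_1\cup\dots\cup S_a$ is thin. Its weight satisfies
$$y(T)>w+\sum_{i=1}^aM_{k_i}. \tag{5}$$

We now bound $y(T)$ from above. Put $m=|T\cap W_0|$ and $N=|T\setminus W_0|$. The complement of $W_0$ has length $bK+1$, so it contains $b$ disjoint windows. Each of these contains a bad set, and $x$ vanishes there. So the Stepmother has just poured at least $bM_j$ liters outside $W_0$.

At most $Nw$ of that water went into $T$. Hence $z(T)\le1-(bM_j-Nw)^+$, and (4) gives
$$y(T)\le M_m+1-(bM_j-Nw)^+. \tag{6}$$

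Let $g=(bj-N)^+$. Then
$$m=1+\sum_ik_i-N\ \le\ j+1+\sum_i(k_i-j)+g .$$
By Lemma 3(2), the increments $\delta_i$ are non-negative and non-increasing. Thus any $k_i-j$ consecutive increments with indices above $j$ sum to at most $M_{k_i}-M_j$, and any $g$ of them sum to at most $g\delta_j$. It follows that
$$M_m\le M_{j+1}+\sum_i(M_{k_i}-M_j)+g\delta_j. \tag{7}$$
Combining (5), (6) and (7) with $1+M_{j+1}=aM_j+h_j$, we obtain
$$(w-h_j)+(bjh_j-Nw)^+<g\delta_j. \tag{8}$$

If $g=0$, this contradicts $w>h_j$. If $g>0$, then $bj\ge1$ and $N=bj-g$, so
$$(bjh_j-Nw)^+\ \ge\ \frac{bjh_j-Nw}{bj}\ =\ h_j-w+\frac{gw}{bj}.$$
The left side of (8) is then at least $gw/(bj)\ge gh_j/(bj)$. By Lemma 3(3) this is at least $g\delta_j$, again a contradiction. So a good pair exists when $w>h_J$.

### Step 3: Reduction to one constraint

From now on assume $w\le h$, where $h=h_J$. By Lemma 3(2), every set $S$ with $|S|\le J$ satisfies $y(S)\le|S|h\le M_{|S|}$. Every larger set has budget $Jh$. So a pair $(W,A')$ is good as soon as
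$$\operatorname{cost}(W,A'):=y(W\setminus A')+\max_{q\in W\cap A'}y_q\ \le\ Jh .$$

Let $\mu$ be the restriction of $y$ to the buckets outside $A$, viewed as a measure on the circle, and let $Z$ be its total mass. Let $u$ be the largest entry of $y$ outside $A$, and $v$ the largest entry inside $A$.

The buckets outside $A$, together with a fullest bucket of $A$ if there is one, form a thin set. By (4) and Lemma 3(1),
$$Z+v\le1+M_J=(aJ+1)h. \tag{9}$$

Suppose some cell $R$ inside a block has $\mu(R)\ge h$. By Step 1, the values $\operatorname{cost}(W,A)$ of the $a$ windows opposite $R$ sum to at most $Z-\mu(R)+v\le aJh$. One of them is at most $Jh$, and we are done. We may therefore assume that
$$\mu(R)<h\quad\text{for every cell $R$ inside a block.} \tag{10}$$

### Step 4: Moving the cell

Choose a point $p\in(0,aK)$ with $\mu(\{p\})=u$, and a block $[s,s+K]$ containing it. Put $\theta=p-\min(\lfloor p-s\rfloor,J)$, so that $s\le\theta\le s+1$. The cells
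$$C_i=[\theta+i-1,\ \theta+i],\qquad 1\le i\le J,$$
lie in this block, and $p$ is an endpoint of at least one of them.

Let $I$ be the open arc $(\theta,\theta+J)$. Either $p$ is an endpoint of $I$, and so is not in $I$, or $p$ belongs to two of the cells. In both cases
$$\mu(I)\le\sum_{i=1}^J\mu(C_i)-u .$$

*First candidate.* Take $W=(\theta,\theta+K)$ and $A'=[\theta+J,\theta+K]$. Then $W\setminus A'=I$, which is disjoint from $A$. Hence
$$\operatorname{cost}(W,A')\le\mu(I)+\max(u,v)\le\sum_{i=1}^J\mu(C_i)+(v-u)^+ .$$
If the right side is at most $Jh$, we are done. Otherwise (10) forces $v>u$. Applying (10) to $C_2,\dots,C_J$ then gives
$$\mu(C_1)>h-v+u. \tag{11}$$

*Second candidate.* Take $A'=C_1$, and consider the interiors of the $a$ blocks. They avoid $A$, and only one of them meets $C_1$. By (9) and (11), their costs sum to at most
$$Z-\mu(C_1)+u\ <\ Z+v-h\ \le\ aJh .$$
One of these windows therefore has cost at most $Jh$, and it forms a good pair with $C_1$. ∎

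## D Proof of Theorem 7

Cinderella can empty at most one bucket of a clique per round. The Stepmother can therefore play the ring game with parameters $(\omega(G),1)$ on a maximum clique, and (2) gives the lower bound.

For the upper bound, take an $(n,c)$-coloring with $n/c=\chi_c(G)$. Since $G$ has an edge, $n\ge2c$. Cinderella treats each color class as one bucket of a ring, whose content is the total content of the class. Any $c$ consecutive classes form an independent set, so she can follow her ring strategy. By (2), no class, and hence no vertex, ever holds more than $1+H_{\lfloor n/c\rfloor-1}$. ∎

## E Proof of Theorem 8

### Upper bound

***Budgets.*** Let $\chi_i$ be the largest chromatic number of a subgraph of $G$ with at most $i$ vertices. Set $B_0=0$ and, for $j\ge1$,
$$B_j=j\sum_{i\ge j}\frac{\chi_i}{i(i+1)},\qquad\Delta_j=B_{j+1}-B_j .$$
Direct calculation gives
$$B_j-j\Delta_j=\chi_j,\qquad\Delta_j-\Delta_{j+1}=\frac{\chi_{j+1}-\chi_j}{j+1}.$$
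Since $\chi_i$ is non-decreasing, $B_j\ge\chi_j$. So the $\Delta_j$ are non-negative and non-increasing.

***Strategy.*** We show that Cinderella can maintain $x(S)\le B_{|S|}$ for all sets $S$. After the Stepmother's move, $y(S)\le B_{|S|}+1$ for all $S$. If no budget is exceeded, any move will do.

Otherwise let $S$ be a smallest set with $y(S)>B_{|S|}$, and put $j=|S|$. Then $y(S)-j\Delta_j>\chi_j$. Partition $S$ into at most $\chi_j$ independent sets. One of them, $R$, satisfies $y(R)>1+|R|\Delta_j$, and Cinderella empties it.

Since the budgets are non-decreasing, it suffices to check sets $S'$ disjoint from $R$. If $|S'|<j$, its budget holds by the choice of $S$. If $|S'|\ge j$, then
$$y(S')\le B_{|S'|+|R|}+1-y(R)\le B_{|S'|+|R|}-|R|\Delta_j\le B_{|S'|}.$$
The invariant is preserved, so $U^*(G)\le1+B_1$.

***Estimating $B_1$.*** For $1\le t\le\chi(G)$, let $\nu_t$ be the least number of vertices in a subgraph with chromatic number at least $t$. Put $\nu_0=0$. Then $\chi_i$ is the number of indices $t\ge1$ with $\nu_t\le i$, and so $B_1=\sum_{t\ge1}1/\nu_t$.

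Put $r_i=\binom{k+i-1}{i-1}$ for $i\ge1$. The Erdős–Szekeres bound [8] states that a graph with clique number at most $k$ and at least $r_i$ vertices has an independent set of size $i$. Let $\alpha(m)=\max\{i:r_i\le m\}$.

Deleting an independent set lowers the chromatic number by at most one. Hence $\nu_t-\nu_{t-1}\ge\alpha(\nu_t)$, which gives
$$\frac1{\nu_t}\le\sum_{\nu_{t-1}<m\le\nu_t}\frac1{m\,\alpha(m)} .$$
Sum over $t$ and group the terms by the value of $\alpha(m)$. Since $r_{i+1}/r_i=1+k/i$,
$$B_1\le\sum_{i\ge1}\frac1i\sum_{r_i\le m<r_{i+1}}\frac1m\le\sum_{i\ge1}\frac1i\Big(\frac1{r_i}+\ln\Big(1+\frac ki\Big)\Big).$$
The terms $1/(ir_i)$ sum to $O(1)$ because $r_i\ge i$. The logarithmic terms with $i>k$ sum to at most $\sum_{i>k}k/i^2\le1$. Those with $i\le k$ sum to at most
$$\sum_{i\le k}\frac{\ln(2k/i)}{i}=\tfrac12\ln^2k+O(\ln k).$$
This proves part 1.

### Lower bound

***The graph.*** Let $s$ be a large integer and $Q=2^s$. Take $2^Q$ vertices, and make each pair a non-edge independently with probability $1/Q$. The expected number of cliques of size $t=2Q^2+1$ is at most
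$$2^{Qt}e^{-t(t-1)/(2Q)}=(2/e)^{Qt}.$$
So $\omega(G)\le2Q^2$ with probability tending to $1$.

Let $r$ be the largest integer with $3\cdot6^rs\le Q$. For large $s$ we have $s/3\le r\le s$. Call the numbers $6s,6^2s,\dots,6^rs$ *scales*. We claim that the following also holds with probability tending to $1$:

> (∗) For every scale $\ell$, every set of $2^{3\ell}$ vertices contains a set of $2^\ell$ vertices that has no independent subset of size greater than $4\ell/s$.

Fix $\ell$, and put $m=2^\ell$ and $\kappa=4\ell/s$, which is an integer. A fixed set of $m$ vertices contains an independent set of size $\kappa+1$ with probability at most
$$(mQ^{-\kappa/2})^{\kappa+1}=2^{-\ell(\kappa+1)}\le\tfrac12 .$$

We amplify this by the standard device of using sets that share no pair of vertices. Identify a given set of $m^3$ vertices with $X\times\mathbb F$, where $\mathbb F$ is the field with $m^2$ elements and $X\subseteq\mathbb F$ has size $m$. The graphs of the affine functions $X\to\mathbb F$ are $m^4$ sets of size $m$, and any two share at most one vertex. Their induced subgraphs are therefore mutually independent.

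The probability that all of them contain an independent set of size $\kappa+1$ is at most $2^{-m^4}$. There are at most $2^{Qm^3}$ sets of $m^3$ vertices, and $m\ge Q^6$. A union bound over these sets and over the scales proves the claim. Fix a graph $G$ that satisfies (∗) and has $\omega(G)\le2Q^2$.

***Strategy.*** The Stepmother plays one phase per scale, from the largest scale to the smallest. The phase for $\ell$ starts with a set of at least $2^{3\ell}$ buckets. In the first phase this is the whole vertex set.

Using (∗), she selects $2^\ell$ of these buckets with no independent subset larger than $\kappa=4\ell/s$. A selected bucket is *live* until Cinderella first empties it during the phase. While at least $2^{\ell/2+1}$ buckets are live, the Stepmother divides her liter equally among them. If the phase never ends, some bucket grows without bound and she wins at every capacity. So assume that it ends.

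Suppose a round reduces the number of live buckets from $q$ to $q'$. Since $\kappa\le2^{\ell/2}$, we have $q'\ge q-\kappa\ge q/2$. Each bucket that stays live gains
$$\frac1q\ \ge\ \frac{q-q'}{2\kappa q'}\ \ge\ \frac1{2\kappa}\ln\frac q{q'} .$$
At the end of the phase, the number of live buckets is at least $2^{\ell/2}$ and less than $2^{\ell/2+1}$. Summing over the rounds, each of them has gained at least
$$\frac{(\ell/2-1)\ln2}{2\kappa}=\frac{s\,(\ell/2-1)\ln2}{8\ell}\ \ge\ \frac s{30}.$$
Since $2^{\ell/2}=2^{3(\ell/6)}$, the live buckets can serve as the starting set of the next phase.

After all $r$ phases, some bucket holds at least $rs/30\ge s^2/90$. Thus $U^*(G)\ge s^2/90$, while $\omega(G)\le2^{2s+1}$. Given a large $k$, taking the largest $s$ with $2^{2s+1}\le k$ proves part 2. ∎
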